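# A SHORT PROOF OF THE LIFTING THEOREM FOR THE b-CLIQUE POLYTOPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Lifting Theorem of Hunting, Faigle and Kern concerns systems of cliques of $K_n$, $n\ge 2$, whose incidence vectors generate a hyperplane. It states that the canonical extension of such a system to a larger complete graph again generates a hyperplane. We give a short self-contained proof in which equations are read as quadratic polynomials. It consists of one multiplication by a variable and one differentiation, and it needs no case distinction and no count of independent points.

For $n,b\ge2$, we deduce that the canonical extension of a facet-defining inequality of the $b$-clique polytope $CP^n_b$ is facet-defining exactly when the inequality is $b$-strong. The same method gives a complete proof of the facet theorem for the $i$-clique inequalities.

*Key words and phrases.* clique polytope, Boolean quadric polytope, facet, lifting, pseudo-Boolean function.

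## 1. Introduction

Let $K_n$ be the complete graph with node set $V=\{1,\dots,n\}$, and let weights be given on its nodes and edges. Finding a heaviest clique with at most $b$ nodes amounts to maximizing a linear function over the $b$-clique polytope $CP^n_b$. Many cutting planes for this problem involve only some of the nodes. One would like to know when a facet found on a small graph remains a facet on a large one.

Without the cardinality bound, this question is settled by the lifting theorem of Padberg [1989] for the Boolean quadric polytope. The counterpart for cuts is the zero-lifting theorem (see De Simone [1990], Deza and Laurent [1997] and Avis *et al.* [2008]). Pironio [2005] and Falconi [2026] prove analogous results for polytopes arising in quantum theory.

With the cardinality bound, only some extensions of a clique remain feasible, so a more precise statement is needed. It is provided by the Lifting Theorem of Hunting, Faigle and Kern [1998, Theorem 3.1], the main structural result of their paper: a specific, small family of extended cliques already generates a hyperplane. They apply it to their $i$-clique inequalities. Their paper also develops a Lagrangian algorithm, which we do not discuss.

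In this note we prove the Lifting Theorem in full, including the spanning property needed to define the extension, which Hunting *et al.* obtain from two preliminary lemmas. The tools are classical. Valid inequalities are treated as quadratic pseudo-Boolean functions by Boros and Hammer [1993], and derivatives of such functions are standard (see Boros and Hammer [2002]). Multiplying a constraint by a variable is the basic step of Sherali and Adams [1990] and Lovász and Schrijver [1991]. Recognizing a facet by the uniqueness of its equation is the usual indirect method (see Nemhauser and Wolsey [1988]). Our contribution is to reduce each half of the theorem to a single operation on polynomials. Remark 3.1 compares the proof with earlier ones.

Section 2 fixes the notation. Section 3 contains the proof of the Lifting Theorem, its consequences for facets, and the application to the $i$-clique inequalities.

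## 2. The b-clique polytope

We identify a clique with its node set $C\subseteq V$, which may be empty. Its *node incidence vector* is $x^C\in\{0,1\}^n$. Its *incidence vector* is $(x^C,y^C)\in\mathbb R^{n(n+1)/2}$, where $y^C_{\{i,j\}}=x^C_ix^C_j$. For an integer $b\ge2$, put

$$CP^n_b=\operatorname{conv}\{(x^C,y^C)\mid C\subseteq V,\ |C|\le b\}.$$

We allow $b\ge n$, in which case $CP^n_b$ is the Boolean quadric polytope $QP^n$. For $S\subseteq V$, we write $x(S)$ for the sum of the $x_j$ over the nodes of $S$, and $y(S)$ for the sum of the $y_e$ over the edges inside $S$.

A collection $\mathcal C$ of cliques is a *generating system* relative to $K_n$ if the affine hull of its incidence vectors is a hyperplane of $\mathbb R^{n(n+1)/2}$.

### 2.1. Relationship with quadratic polynomials

By a *quadratic* we mean a real polynomial of degree at most 2 without square terms. It is *affine* if its degree is at most 1. Writing $x_ix_j$ for $y_{\{i,j\}}$, we identify the equation $a(x,y)=a_0$ with the quadratic

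$$f=a_0-\sum_i a_ix_i-\sum_{i<j}a_{\{i,j\}}x_ix_j .$$

The inequality $a(x,y)\le a_0$ then reads $f\ge0$. We abbreviate $f(x^C)$ to $f(C)$.

Let $I_n(\mathcal C)$ be the vector space of quadratics in $x_1,\dots,x_n$ that vanish on $\mathcal C$. This is the space of equations satisfied by the incidence vectors, so

$$\mathcal C\text{ is a generating system relative to }K_n\iff\dim I_n(\mathcal C)=1. \tag{1}$$

For a quadratic $g$ and a node $l$, the partial derivative $\partial_lg$ is affine and does not involve $x_l$. Since $g$ has degree at most 1 in $x_l$,

$$\partial_lg(D)=g(D\cup\{l\})-g(D)\qquad\text{whenever } l\notin D. \tag{2}$$

## 3. Lifting facets of the b-clique polytope

Parts (i) and (ii) below are Lemma 3.2 and Theorem 3.1 of Hunting *et al.* [1998], respectively.

**Theorem 3.1 ("Lifting Theorem").** *Let $N>n\ge2$, and let $\mathcal C$ be a generating system relative to $K_n$.*

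(i) *There are cliques $C_1,\dots,C_{n+1}\in\mathcal C$ with affinely independent node incidence vectors.*

(ii) *For every such choice, the* canonical extension

$$\overline{\mathcal C}=\mathcal C\ \cup\ \{C_k\cup\{l\}\mid 1\le k\le n+1,\ n<l\le N\}\ \cup\ \{C_1\cup\{l,s\}\mid n<l<s\le N\}$$

*is a generating system relative to $K_N$.*

*Proof.* (i) Otherwise some affine $h\ne0$ vanishes on $\mathcal C$. As $\mathcal C$ is nonempty, $h$ involves a variable, say $x_1$. The product $x_2h$, with $x_2^2$ replaced by $x_2$, also vanishes on $\mathcal C$. It contains the monomial $x_1x_2$, so it is not a scalar multiple of $h$. This contradicts (1).

(ii) Let $g\in I_N(\overline{\mathcal C})$ and $l>n$. By (2), the affine function $\partial_lg$ vanishes at $C_1,\dots,C_{n+1}$. By affine independence, its constant term and its coefficients of $x_1,\dots,x_n$ are zero. For $s>n$, $s\ne l$, its coefficient of $x_s$ therefore equals $\partial_lg(C_1\cup\{s\})$, which is also zero by (2). Hence $\partial_lg=0$ for every $l>n$, that is, $g$ involves only $x_1,\dots,x_n$.

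A quadratic in $x_1,\dots,x_n$ vanishes on $\overline{\mathcal C}$ if and only if it vanishes on $\mathcal C$. Thus $I_N(\overline{\mathcal C})=I_n(\mathcal C)$, and (1) completes the proof. □

**Remark 3.1.** The idea of proving (i) by producing a second equation is already in Hunting *et al.* [1998]. They treat three cases: the equation $x_1=1$, the equation $x_1=0$, and an equation in at least two variables, which they square. In the first two cases their second equation is in fact $x_2h=0$. The observation here is that this product works for every $h$, which removes both the cases and the squaring.

For (ii), they pass to an affinely independent subsystem and count the members of its extension. They then set aside the cliques with two new nodes and exclude a doubly indexed affine relation among the others. The equation $\partial_lg=0$ replaces all of these steps.

The proofs of Padberg [1989, Theorem 3] and Deza and Laurent [1997, Theorem 26.5.1] also construct independent points, the latter through a separate lifting lemma. They concern the case without a cardinality bound.

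The short proof of Falconi [2026, Theorem 6], for a different polytope, takes differences of extended vertices, much as (2) does. It obtains the spanning property by counting dimensions of symmetric matrices. That count alone does not give (i). If the vectors $v_C=(1,x^C)$ lie in an $n$-dimensional subspace, the matrices $v_Cv_C^{T}$ span a space of dimension at most $n(n+1)/2$. This is exactly the dimension required of a generating system, so no contradiction arises.

We now turn to facets. The polytope $CP^n_b$ is full-dimensional: evaluation at $\emptyset$, at the singletons and at the pairs shows that a quadratic vanishing on all of these is zero. A *root* of a valid inequality $f\ge0$ for $CP^n_b$ is a clique $C$ with $|C|\le b$ and $f(C)=0$. The inequality is thus facet-defining if and only if its roots form a generating system.

Following Hunting *et al.*, we call a facet-defining inequality *$b$-strong* if it has $n+1$ roots of size at most $b-1$ with affinely independent node incidence vectors. Its *canonical extension* to $K_N$ is given by the same polynomial $f$, read in the variables $x_1,\dots,x_N$. The extension is valid for $CP^N_b$ because $f(D)=f(D\cap V)$.

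The "if" part of the next statement is Corollary 3.1 of Hunting *et al.* [1998]. The converse is not stated there. It follows from another multiplication by a variable.

**Corollary 3.1.** *Let $N>n\ge2$ and $b\ge2$, and let $f\ge0$ be facet-defining for $CP^n_b$. Its canonical extension is facet-defining for $CP^N_b$ if and only if $f\ge0$ is $b$-strong.*

*Proof.* Let $\mathcal C$ and $\mathcal R$ be the systems of roots in $K_n$ and $K_N$, respectively.

Suppose that the inequality is $b$-strong. Choose $C_1,\dots,C_{n+1}$ as in the definition, with $C_1$ of smallest size. Their node incidence vectors do not all lie in the hyperplane $x(V)=b-1$, so $|C_1|\le b-2$. All members of $\overline{\mathcal C}$ therefore have size at most $b$, and $\overline{\mathcal C}\subseteq\mathcal R$. Hence $0\neq f\in I_N(\mathcal R)\subseteq I_N(\overline{\mathcal C})$, and Theorem 3.1 gives $\dim I_N(\mathcal R)=1$.

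Suppose that it is not $b$-strong. Then some affine $h\ne0$ in $x_1,\dots,x_n$ vanishes on all members of $\mathcal C$ of size at most $b-1$. If $D\in\mathcal R$ contains the node $N$, then $D\cap V$ is such a member. So $x_Nh$ vanishes on $\mathcal R$. It involves $x_N$ while $f$ does not, and therefore $\dim I_N(\mathcal R)\ge2$. □

**Corollary 3.2** (Padberg [1989]). *For $N>n\ge2$, the canonical extension of a facet-defining inequality for $QP^n$ is facet-defining for $QP^N$.*

*Proof.* Take $b=N$. Every clique of $K_n$ has size at most $b-1$, so the inequality is $b$-strong by Theorem 3.1(i). Now apply Corollary 3.1. □

**Remark 3.2.** The assumption $n\ge2$ is needed. The inequality $x_1\ge0$ defines a facet of $QP^1$. In $K_2$, both $x_1$ and $x_1x_2$ vanish on its roots.

### 3.1. The i-clique inequalities

The following statement contains Theorem 3.2 and Corollary 3.3 of Hunting *et al.* [1998], where the computation of the dimension is left to the reader. Identity (2) makes that computation short.

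**Theorem 3.2.** *Let $i\in S\subseteq V$, and let $\alpha$ be an integer with $2\le\alpha\le\min\{b-1,|S|-2\}$. Then*

$$\alpha\sum_{j\in S\setminus\{i\}}y_{\{i,j\}}-y(S)-\frac{\alpha(\alpha-1)}2\,x_i\le0 \tag{3}$$

*is facet-defining for $CP^n_b$.*

*Proof.* Assume first that $S=V$, and put $W=V\setminus\{i\}$, so that $|W|\ge\alpha+1$. Inequality (3) reads $f\ge0$ with

$$f=\sum_{\substack{j,k\in W\\ j<k}}x_jx_k-(\alpha-1)\,x_i\,x(W)+\frac{\alpha(\alpha-1)}2\,x_i .$$

On $(0,1)$-vectors we have $f=t(t-1)/2$, where $t=x(W)-(\alpha-1)x_i$ is an integer. So (3) is valid, with equality exactly when $t\in\{0,1\}$. As $\alpha+1\le b$, its roots are

$$\emptyset,\qquad \{j\}\quad(j\in W),\qquad A\cup\{i\}\quad(A\subseteq W,\ |A|\in\{\alpha-1,\alpha\}).$$

Let $g$ be a quadratic vanishing on the roots, and let $q_{jk}=q_{kj}$ be its coefficient of $x_jx_k$. Given distinct $j,k,m\in W$, choose $B\subseteq W\setminus\{j,k,m\}$ with $|B|=\alpha-2$. By (2), $\partial_jg$ vanishes at $B\cup\{i,k\}$ and at $B\cup\{i,m\}$. Subtracting gives $q_{jk}=q_{jm}$. Thus all $q_{jk}$ with $j,k\in W$ have a common value $\lambda$.

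Now $g-\lambda f$ has no monomial $x_jx_k$ with $j,k\in W$, and it vanishes at $\emptyset$ and at every $\{j\}$, $j\in W$. Hence $g-\lambda f=x_ih$, where $h$ is affine in the variables $x_j$, $j\in W$. The function $h$ vanishes on all subsets of $W$ of size $\alpha-1$ or $\alpha$. Its coefficient of $x_j$ is therefore $h(A\cup\{j\})-h(A)=0$, where $A\subseteq W\setminus\{j\}$ is any set of size $\alpha-1$. So $h$ is constant and has a zero, which gives $h=0$ and $g=\lambda f$. By (1), inequality (3) is facet-defining.

It is also $b$-strong. Indeed, take $\emptyset$, the singletons $\{j\}$ with $j\in W$, and one root of size $\alpha\le b-1$ containing $i$. These $n+1$ roots have affinely independent node incidence vectors.

If $S\ne V$, apply what we have proved to the complete graph on $S$, and then use Corollary 3.1. □
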